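\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage{ntheorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{proof}{Proof}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{One-cycle Desynchronization and Mean Power Tracking of Noise-free Heterogeneous TCL Populations by Forced Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how quickly random forced switchings can erase the initial state of a population of thermostatically controlled loads (TCLs). For first-order loads without thermal noise, we construct switching rates under which the distribution of a load is exactly independent of its initial state after one thermostat cycle. For a fixed deadband and ambient temperature, we consider all time-independent rates that are locally bounded inside the deadband and whose switchings do not accumulate, and we determine those for which the worst-case total variation distance decays faster than every exponential. Up to a reflection, they are parametrized by a class of log-concave distribution functions, and each needs exactly one thermostat period. They make a load switch at least four times as often as a plain thermostat, and this constant is attained. With a moving deadband, the construction linearizes the map from the deadband velocity to the expected power of a heterogeneous population with known parameters. After one cycle of the slowest load, every reference satisfying an explicit amplitude and ramp condition is tracked exactly in expectation, from arbitrary initial states in the deadband and with no measurement sent by the loads.
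\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
A large population of air conditioners or refrigerators can shift its consumption in time while every temperature stays in its deadband. A main obstacle to using this flexibility is synchronization. An outage or a set-point change aligns the cycles of these thermostatically controlled loads (TCLs), and the total power then oscillates for a long time \cite{Callaway}. Since \cite{MC}, such transients have been described by a pair of partial differential equations (PDEs) for the distributions of the ON and OFF loads.

Zheng, Zhu and Li \cite{ZZL} consider TCLs with a moving deadband and with \emph{forced switchings}, which change the state of a load inside the deadband. They remark that generating these switchings at random helps against synchronization. In their design, however, the resulting flow is a disturbance. The input-output dynamics are linearized by a feedback of the ON distribution, the output is a temperature-weighted power, and infinite-dimensional internal dynamics remain. We ask whether the forced switchings can take over this task. Can their rates be chosen so that the unweighted power responds linearly to the deadband motion and the internal dynamics vanish in finite time? If so, how long does it take, and how many switchings does it cost?

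Randomized switching has been studied extensively, see, e.g., \cite{AK,TWL}. The closest tracking result is that of Tindemans, Trovato and Strbac \cite{TTS}, see also \cite{TS}. Their controller combines moving bounds with switching rates and tracks exactly in expectation for heterogeneous loads, provided that the loads start in their steady-state distribution. Relaxation from other initial states was analyzed by Chertkov and Chernyak \cite{CC}, who obtained exponential mixing for Poisson switching outside the deadband.

Mathematically, a noise-free load with random switching is a telegraph process. With equal constant speeds and equal rates in the two states, it is described by a damped wave equation. On a circle, no bounded variable rate gives a larger spectral gap than the best constant one \cite{DE}. On an interval, Castro and Cox \cite{CaCo} discovered that the damping $1/x$ brings a string to rest in finite time, and Freitas, Hefti and Siegl \cite{FHS} showed that no other positive multiple of it does. This example is the closest predecessor of our construction. Read as a switching law, it has an infinite mean switching frequency.

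We let the two rates differ. For noise-free first-order loads, this leads to the following results.
\begin{itemize}
\item One relation between the rates makes a load forget its initial state within one cycle, even if the deadband and the ambient temperature vary (Theorem~\ref{th:forget}).
\item An explicit choice gives exact tracking in expectation after one cycle, under an amplitude and ramp condition and with no assumption on the initial distribution in the deadband (Theorem~\ref{th:track}).
\item In the stationary case, these laws and their mirror images are the only admissible ones with an infinite decay rate. They form an infinite-dimensional family, and each needs exactly one period (Theorem~\ref{th:class}).
\item Each of these stationary laws multiplies the mean switching frequency by at least $4$. Up to reflection, exactly one attains this bound (Theorem~\ref{th:cost}).
\end{itemize}
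The tools are classical. The relation between the rates is the vanishing of a Laplace invariant \cite{Darboux}. We exploit it through the Poisson representation of extremal processes \cite[Ch.~4]{Resnick} and Shepp's covering theorem \cite{Shepp}. The classification uses entire functions of exponential type \cite{Boas}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:design} contains the design. Section~\ref{sec:class} treats the classification and the switching cost. Section~\ref{sec:example} evaluates the formulas on a benchmark, and Section~\ref{sec:conclusion} discusses their limits. The necessity part of the classification is proved in the appendix.

\section{Modeling of TCL populations with random forced switching}\label{sec:model}
\subsection{Dynamics of an individual TCL}
As in \cite{ZZL}, the temperature of a cooling load in the state $s(t)\in\{0,1\}$ (OFF, ON) obeys
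\[
\dot x=\alpha_{s}(x,t),\qquad \alpha_j(x,t)=\frac{x_e(t)-x-jRP}{RC}.
\]
Here $R$, $C$ and $P$ are the thermal resistance, capacitance and power, and $x_e$ is the ambient temperature. The deadband $[\underline x(t),\overline x(t)]$ has a fixed width $\Delta x$ and moves with velocity $u(t)$. We use the coordinate $z=(x-\underline x)/\Delta x$ and denote by $Z(t)$ the position of the load. It rises with speed $c_0=(\alpha_0-u)/\Delta x$ when OFF and falls with speed $c_1=(u-\alpha_1)/\Delta x$ when ON. Thus
\begin{equation}\label{eq:speeds}
c_0+c_1=c:=\frac{P}{C\Delta x},\qquad -\partial_zc_0=\partial_zc_1=\kappa:=\frac1{RC}.
\end{equation}
We always assume that the load can cross the deadband in both directions:
\begin{enumerate}
\item[\textbf{(A1)}] $x_e,u\in C^1(\mathbb R_{\ge0})$, and $c_0,c_1$ are bounded below by a positive constant on $[0,1]\times\mathbb R_{\ge0}$.
\end{enumerate}

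A \emph{switching law} is a pair of nonnegative, locally bounded Borel functions $\lambda_0,\lambda_1$ on $(0,1)\times\mathbb R_{\ge0}$. A load in the state $j$ undergoes a forced switching with hazard rate $\lambda_j(Z(t),t)$. In addition, the thermostat turns it ON at $z=1$ and OFF at $z=0$. We take $s(t)$ right-continuous and call the time between two switchings a \emph{phase}.

The rates may be unbounded near the bounds. A phase can start at a bound only if its rate is integrable there. Such starting points, and all states with $0<z<1$, are the possible \emph{initial states}.

\begin{definition}
A switching law is \emph{admissible} if, from every initial state and almost surely, the load never has to start a phase with a nonintegrable rate at its starting point, and it switches finitely often in every bounded time interval.
\end{definition}

\subsection{PDE aggregate model}
The distributions $w$ and $v$ of a load over the ON and OFF states are measures which satisfy, inside the deadband,
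\begin{equation}\label{eq:pde}
w_t-(c_1w)_z=\delta,\qquad v_t+(c_0v)_z=-\delta,\qquad \delta=\lambda_0v-\lambda_1w .
\end{equation}
The thermostat imposes zero total flux at the bounds. The flow $\delta$, a disturbance in \cite{ZZL}, is now determined by the switching law. The diffusion term by which \cite{ZZL} accounts for heterogeneity is absent, because we keep the parameters of each load and sum over the population.

\subsection{Equivalent model in characteristic coordinates}
Let $\sigma(z,t)\le t$ be the time at which the OFF trajectory through $(z,t)$ left $z=0$. For this definition, the speeds are frozen for $t<0$. Let $\tau(z,t)\ge t$ be the time at which the ON trajectory through $(z,t)$ reaches $z=0$. Let $\Theta(\sigma)$ be the end of an unforced cycle that starts from $z=0$ at time $\sigma$. The function $\Theta$ is increasing, and $(z,t)\mapsto(\sigma,\tau)$ maps $[0,1]\times\mathbb R$ bijectively onto $\{\sigma\le\tau\le\Theta(\sigma)\}$. For fixed $t$, $\sigma$ decreases and $\tau$ increases strictly with $z$.

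In these coordinates the path of a load is a staircase: only $\tau$ increases while it is OFF, and only $\sigma$ increases while it is ON. By \eqref{eq:speeds}, $\sigma_z=-e^{\kappa(t-\sigma)}/c_0(0,\sigma)$. Hence, in the ON state,
\begin{equation}\label{eq:J}
\frac{\mathrm d\sigma}{\mathrm dt}=J:=-c\,\sigma_z=\frac{c\,e^{\kappa(t-\sigma)}}{c_0(0,\sigma)},\qquad\text{and}\qquad D_0\log J=\kappa,
\end{equation}
where $D_0=\partial_t+c_0\partial_z$ is the derivative along OFF trajectories.

\section{Forced switching and power tracking control design}\label{sec:design}
\subsection{Rates that erase the initial state}
We impose two conditions on the switching law.
\begin{enumerate}
\item[\textbf{(R1)}] $\lambda_1$ is continuous on $(0,1]\times\mathbb R_{\ge0}$ and positive for $z<1$. Along every OFF trajectory it is locally absolutely continuous, with $D_0\log\lambda_1=\kappa-\lambda_0$ almost everywhere.
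\item[\textbf{(R2)}] $\int\lambda_1\dd t=\infty$ along every ON trajectory as it approaches $z=0$.
\end{enumerate}
A formal computation motivates them. Let $F=\int_0^z(v+w)$. Then \eqref{eq:pde} and (R1) give
\[
D_0\Big(\frac{cv}{\lambda_1}-F\Big)=0,\qquad F_t-c_1F_z=-cv .
\]
One expects the conserved quantity to vanish at $z=0$, and hence everywhere after an upward crossing. From then on $F_t-c_1F_z=-\lambda_1F$, and $F(1,t)=1$ determines $F$ after a downward crossing. Since the rates are singular and the initial data are measures, we give a pathwise proof instead.

Put $m(\sigma,\tau)=\lambda_1/J$ inside the deadband, and $m=0$ for $\tau\ge\Theta(\sigma)$. By \eqref{eq:J} and (R1),
\begin{equation}\label{eq:m}
m\dd\sigma=\lambda_1\dd t\ \text{ along ON trajectories},\qquad D_0\log m=-\lambda_0 .
\end{equation}
In particular, $m$ is nonincreasing in $\tau$. So there is a measure $\mu$ on the image of $(0,1]\times(0,\infty)$ with
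\[
\mu\big(\mathrm d\sigma\times(\tau,\infty)\big)=m(\sigma,\tau)\dd\sigma .
\]
It is finite on bounded sets at a positive distance from the diagonal $\sigma=\tau$. Let $\Pi$ be a Poisson point process with intensity $\mu$.

Let $(\sigma_0,\tau_0)$ be the starting point of the first ON phase. If the load is initially OFF, this point is drawn independently of $\Pi$. In either case $\sigma_0\le0$ and $\tau_0\le\Theta(0)$. Define $(\sigma_{k+1},\tau_{k+1})$ as the point of $\Pi$ with the smallest $\sigma$ in the quadrant $\{\sigma>\sigma_k,\ \tau>\tau_k\}$.

\begin{proposition}\label{pr:poisson}
Assume (R1) and (R2). Almost surely $\sigma_{k+1}<\tau_k$ for all $k$, and the staircase
\[
(\sigma_0,\tau_0)\to(\sigma_1,\tau_0)\to(\sigma_1,\tau_1)\to(\sigma_2,\tau_1)\to\cdots
\]
has the distribution of the path of the load. If its switchings accumulate at a finite time $t_*$, then $t_*>\tau_0$ and $\Pi$ has no point with $\sigma_0<\sigma<t_*<\tau$.
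\end{proposition}
\begin{proof}
We use the strong Markov property of $\Pi$ in the variable $\sigma$. Given the first $k$ steps, $\sigma_{k+1}$ has hazard $m(\sigma,\tau_k)\dd\sigma=\lambda_1\dd t$. By (R2), the ON phase ends before the lower bound, which means $\sigma_{k+1}<\tau_k$. Given also $\sigma_{k+1}$, the probability that $\tau_{k+1}>\tau$ is $m(\sigma_{k+1},\tau)/m(\sigma_{k+1},\tau_k)$. By \eqref{eq:m}, this equals $\exp(-\int\lambda_0\dd t)$ below the upper bound, and it is zero from there on. These are the switching rules of the load.

If the switchings accumulate at $t_*$, the distinct points $(\sigma_k,\tau_k)$ increase to a finite limit. This limit lies on the diagonal because $\mu$ is locally finite elsewhere, so it is $(t_*,t_*)$. A point with $\sigma_0<\sigma<t_*<\tau$ would have been selected at some step, contradicting $\tau_k<t_*$. $\hfill\Box$
\end{proof}

\begin{theorem}\label{th:forget}
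Let an admissible law satisfy (R1) and (R2). Then the distribution of the path $(Z(t),s(t))_{t\ge\Theta(0)}$ is the same for all initial states. For $t\ge\Theta(0)$ and $0<z<1$,
\begin{equation}\label{eq:F}
F(z,t):=\PP(Z(t)\le z)=\exp\Big(-\int\lambda_1\dd t'\Big),
\end{equation}
where the integral runs along the ON trajectory from the upper bound to $(z,t)$. If this expression does not depend on $t$, then $w=c_0F_z/c$ for $t\ge\Theta(0)$.
\end{theorem}
\begin{proof}
The staircase is the completed graph of the running maximum
\[
M(\sigma)=\max\big(\{\tau_0\}\cup\{\tau':(\sigma',\tau')\in\Pi,\ \sigma_0<\sigma'\le\sigma\}\big).
\]
Let $(\sigma,\tau)$ be the coordinates of a point $(z,t)$ with $t\ge0$ and $\sigma>\sigma_0$, and let $(\sigma^*,\tau^*)$ be those of $(Z(t),t)$. If $Z(t)\le z$, then $\sigma\le\sigma^*$ and $M(\sigma-)\le M(\sigma^*-)\le\tau^*\le\tau$. If $Z(t)>z$, then $\sigma>\sigma^*$ and $M(\sigma-)\ge M(\sigma^*)\ge\tau^*>\tau$. Therefore
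\begin{equation}\label{eq:criterion}
Z(t)\le z\iff \tau_0\le\tau\ \text{ and }\ \Pi\cap\big((\sigma_0,\sigma)\times(\tau,\infty)\big)=\emptyset .
\end{equation}

Now let $t\ge\Theta(0)$. Then $\tau>\Theta(0)\ge\tau_0$, and $\sigma>0$ because $\Theta(\sigma)\ge\tau$. For the same reason, every point of $\Pi$ above the level $\tau$ has $\sigma'>0\ge\sigma_0$. So $Z(t)\le z$ if and only if $\Pi$ has no point in $(-\infty,\sigma)\times(\tau,\infty)$. This criterion does not involve the initial state. It determines the path of $Z$, and the sign of the right derivative of $Z$ determines $s$. By \eqref{eq:m}, the $\mu$-measure of this quadrant is the integral in \eqref{eq:F}.

Finally, suppose that $F$ does not depend on $t$. Differentiating $\EE\varphi(Z(t))$ from the right, for $\varphi\in C^1([0,1])$, gives $c_0v=c_1w$. Together with $v+w=F_z$, this yields $w=c_0F_z/c$. $\hfill\Box$
\end{proof}

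\subsection{Aggregate power tracking}
Consider $N$ loads with parameters $R_i,C_i,P_i$ and ambient temperatures $x_{ie}$, whose forced switchings are generated independently. The output is the total electric power
\[
y(t)=\frac1\eta\sum_{i=1}^NP_is_i(t),
\]
where $\eta$ is the load efficiency. Set $x_p=\underline x+\frac23\Delta x$, so that $\dot x_p=u$. For each load, omitting its index, put
\[
p(t)=\frac{x_e-x_p}{RP}-\frac{Cu}{P},\qquad \varepsilon=\frac{\Delta x}{RP}.
\]
Then $\kappa=c\varepsilon$ and $c_0=c\,\big(p-\varepsilon(z-\tfrac23)\big)$. The following amplitude and ramp condition implies (A1).
\begin{enumerate}
\item[\textbf{(A2)}] For every load, $x_e,u\in C^1(\mathbb R_{\ge0})$ and, for all $t\ge0$,
\[
2\varepsilon\le p\le1-2\varepsilon,\qquad \dot p\ge-c\,(p-2\varepsilon)(1-p-2\varepsilon).
\]
\end{enumerate}
Each load uses, with its own parameters, the rates
\begin{equation}\label{eq:rates}
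\lambda_1=\frac{2c_1}{z},\qquad \lambda_0=\frac{c_0}{z}+\frac{c\,\dot p+\kappa(c_1-c_0)}{c_1}.
\end{equation}

\begin{theorem}\label{th:track}
Under (A2), the rates \eqref{eq:rates} form an admissible law. For arbitrary initial states and all $t\ge t_0:=\max_i\Theta_i(0)$, the following statements hold.
\begin{enumerate}
\item[(i)] $\PP(Z_i(t)\le z)=z^2$ and $\PP(s_i(t)=1)=p_i(t)$. The expected number of switch-offs of load $i$ per unit time is at most $P_i/(C_i\Delta x)$.
\item[(ii)] The expected power is the output of the first-order linear system
\begin{equation}\label{eq:linear}
\dot x_p=u,\qquad \eta\,\EE y=\sum_i\frac{x_{ie}-x_p}{R_i}-u\sum_iC_i .
\end{equation}
\item[(iii)] If the deadband motion, still subject to (A2), is generated from a reference $y_d\in C^1(\mathbb R_{\ge0})$ by
\begin{equation}\label{eq:control}
u=\Big(\sum_iC_i\Big)^{-1}\Big(\sum_i\frac{x_{ie}-x_p}{R_i}-\eta\,y_d\Big),
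\end{equation}
then $\EE y(t)=y_d(t)$ and $\PP(|y(t)-y_d(t)|\ge r)\le2\exp\big(-2\eta^2r^2/\sum_iP_i^2\big)$ for all $r>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1:} We check (R1), (R2) and the sign of $\lambda_0$. Since $\partial_tc_1=-c\dot p$,
\[
D_0\log\lambda_1=\frac{-c\dot p+\kappa c_0}{c_1}-\frac{c_0}z=\kappa-\lambda_0 .
\]
Along ON trajectories $\lambda_1\dd t=-2\dd z/z$, which gives (R2). Put $g=c_0/c\in[p-\varepsilon/3,\,p+2\varepsilon/3]$. Using $z\le1$, $1-2g\ge-g$ and (A2), we get
\[
\frac{c_1\lambda_0}{c^2}=\frac{g(1-g)}z+\varepsilon(1-2g)+\frac{\dot p}c\ \ge\ g(1-g-\varepsilon)+\frac{\dot p}c\ \ge\ 0 .
\]

\textbf{Step 2:} We prove admissibility. No ON phase reaches $z=0$, and $\lambda_1$ is bounded near $z=1$, so only accumulation has to be excluded. Condition on $(\sigma_0,\tau_0)$, and let $z_0>0$ be the height of this point. Divide $[\tau_0,\tau_0+L]$ into $n$ intervals $[r,r+L/n]$, with $n$ large. If $t_*$ lies in one of them, then $\Pi$ has no point in $(\sigma_0,r)\times(r+L/n,\infty)$, by Proposition~\ref{pr:poisson}.

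This event has probability $(z''/z')^2$, where $z'$ and $z''$ are the heights at which the ON trajectory $\tau=r+L/n$ enters and leaves the region $\sigma_0\le\sigma\le r$. We have $z'\ge z_0$ and $z''\le cL/n$. Hence
\[
\PP(t_*\le\tau_0+L)\le n\Big(\frac{cL}{nz_0}\Big)^2\longrightarrow0\quad\text{as }n\to\infty .
\]
Since $L$ is arbitrary, the switchings do not accumulate.

\textbf{Step 3:} Theorem~\ref{th:forget} gives $F=z^2$ and $w=2zg$, so $\PP(s=1)=\int_0^12zg\dd z=p$. All switch-offs are forced, so their intensity is $\int_0^1\lambda_1w\dd z=4c\int_0^1g(1-g)\dd z\le c$. This proves (i). Summation over the loads gives (ii). Claim (iii) follows from (ii) and Hoeffding's inequality \cite{Hoeffding} for the independent variables $P_is_i(t)/\eta\in[0,P_i/\eta]$. $\hfill\Box$
\end{proof}

Equation \eqref{eq:linear} is the energy balance for the mean temperature, which also underlies \cite{TTS}. The new point is that the mean temperature of every load equals $x_p$ after one cycle, whatever its initial state. The control \eqref{eq:control} uses no measurement of the loads. Moreover, the rates do not refer to the time origin. Hence exact tracking also resumes one cycle after any undetected disturbance that leaves the loads inside the deadband.

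\section{Classification and switching cost of stationary laws}\label{sec:class}
In this section $u=0$, $x_e$ is constant, and the rates do not depend on $t$. We call such a law \emph{stationary}. The temperature is measured by
\[
\xi=\tau-\sigma=\int_0^z\Big(\frac1{c_0}+\frac1{c_1}\Big)\dd z'\in[0,T],
\]
where $T=\Theta(0)$ is the period of the plain thermostat. The load needs the time $\theta_0=c_1/c$ per unit of $\xi$ when OFF, and $\theta_1=c_0/c$ when ON. The rates per unit of $\xi$ are
\[
a=\theta_0\lambda_0,\qquad b=\theta_1\lambda_1 .
\]
We identify rates that agree almost everywhere. Reflecting the deadband and exchanging ON and OFF preserves \eqref{eq:speeds}. Accordingly, we call $(b(T-\xi),a(T-\xi))$ the \emph{mirror image} of the law $(a(\xi),b(\xi))$.

\subsection{Admissibility}
Here $J=1/\theta_1$ and $m=b$. By \eqref{eq:m}, conditions (R1) and (R2) mean that
\begin{equation}\label{eq:G}
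b=\frac{G'}G,\qquad a=-\frac{b'}b,
\end{equation}
where $G=\exp(-\int_\xi^Tb)$ belongs to the following class.

\begin{definition}
$\mathcal G$ is the set of continuous distribution functions $G$ on $[0,T]$ with $G(0)=0$ such that, on $(0,T)$, $G$ is positive and $(\log G)'$ is positive, nonincreasing and locally Lipschitz.
\end{definition}

\begin{proposition}\label{pr:shepp}
For $G\in\mathcal G$, the law \eqref{eq:G} is admissible if and only if $\int_0^T\dd\xi/G(\xi)=\infty$.
\end{proposition}
\begin{proof}
We use the theorem of Shepp \cite{Shepp}: if $(\sigma,\ell)$ runs over a Poisson process with intensity $\mathrm d\sigma\otimes n(\mathrm d\ell)$ on $\mathbb R\times(0,\infty)$, then the intervals $(\sigma,\sigma+\ell)$ cover $\mathbb R$ almost surely if and only if
\[
\int_{0+}\exp\Big(\int_\xi^\infty(\ell-\xi)\,n(\mathrm d\ell)\Big)\dd\xi=\infty .
\]
Extend $\Pi$ to all times by translation invariance, and regard its points as intervals $(\sigma,\tau)$. Then $n((\xi,\infty))=b(\xi)\mathbf 1_{\xi<T}$, and the exponential equals $\exp(\int_\xi^Tb)=1/G(\xi)$.

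An accumulation time $t_*$ would be followed by no further progress of the staircase. By Proposition~\ref{pr:poisson}, it is not covered by the intervals with $\sigma>\sigma_0$, and $t_*>\tau_0>\sigma_0$. The intervals with $\sigma\le\sigma_0$ are independent of these, and with probability $G(\tau_0-\sigma_0)>0$ none of them extends beyond $\tau_0$. Thus, if accumulation has positive probability, so does the failure of covering. If $\mathbb R$ is covered almost surely, the law is therefore admissible.

Conversely, if covering fails with positive probability, then by translation invariance there is, with positive probability, an uncovered point $t'>T\ge\tau_0$. From $\sigma_{k+1}<\tau_k\le t'$ we get $\tau_{k+1}\le t'$. By induction, infinitely many switchings occur before $t'$. $\hfill\Box$
\end{proof}

\subsection{Laws with an infinite decay rate}
For an admissible stationary law, let $Q_t(e,\cdot)$ be the distribution of the load at time $t$ from the initial state $e$. Define
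\[
d(t)=\sup_{e,e'}\ \sup_{Y}\,|Q_t(e,Y)-Q_t(e',Y)|,\qquad \gamma=-\lim_{t\to\infty}\frac{\log d(t)}t\in[0,\infty],
\]
where $Y$ runs over Borel sets of states. The limit exists because $d$ is submultiplicative.

\begin{theorem}\label{th:class}
For a stationary law, the following statements are equivalent:
\begin{enumerate}
\item[(i)] it is admissible and $\gamma=\infty$;
\item[(ii)] it is admissible and $d(T)=0$;
\item[(iii)] it or its mirror image is given by \eqref{eq:G}, with $G\in\mathcal G$ and $\int_0^T\dd\xi/G=\infty$.
\end{enumerate}
In that case $d(t)>0$ for all $t<T$, and $G$ is the steady-state distribution function of $\xi$ or of $T-\xi$, respectively.
\end{theorem}
\begin{proof}
Proposition~\ref{pr:shepp} and Theorem~\ref{th:forget} show that (iii) implies (ii), with $F=G$. Clearly (ii) implies (i). The implication from (i) to (iii) is proved in the appendix.

Let $0<t<T$, and consider the law \eqref{eq:G}. Start one load ON and another OFF at the same level $\xi_0$, so that they have the same $\sigma_0$. If $\xi_0$ and $z$ are small, the coordinates of $(z,t)$ satisfy $\sigma>\sigma_0$ and $\xi_0<\tau-\sigma_0<T$. The event $\tau_0\le\tau$ is certain for the first load and has probability $1-b(\tau-\sigma_0)/b(\xi_0)<1$ for the second. The other event in \eqref{eq:criterion} is independent of $\tau_0$ and has the same positive probability for both. Hence $d(t)>0$. $\hfill\Box$
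\end{proof}

There is thus no intermediate regime. Either $d(t)$ decays at most exponentially, or it vanishes exactly at the end of one period.

\subsection{The minimal switching cost}
Let $\nu$ be the expected number of switch-offs during a time $T$ in the steady state. The plain thermostat has $\nu=1$.

\begin{theorem}\label{th:cost}
Every admissible stationary law with $\gamma=\infty$ satisfies $\nu\ge4$. Equality holds exactly for
\begin{equation}\label{eq:opt}
a(\xi)=\frac1\xi,\qquad b(\xi)=\frac2\xi
\end{equation}
and its mirror image.
\end{theorem}
\begin{proof}
Switch-ons and switch-offs alternate, so by Theorem~\ref{th:class} we may assume \eqref{eq:G}. By Theorem~\ref{th:forget}, the steady ON distribution is $\theta_1G'\dd\xi$. All switch-offs are forced. The Cauchy--Schwarz inequality then gives
\[
\nu=T\int_0^TbG'\dd\xi=4T\int_0^T\big((\sqrt G)'\big)^2\dd\xi\ \ge\ 4\big(\sqrt{G(T)}-\sqrt{G(0)}\big)^2=4 .
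\]
Equality holds if and only if $G=(\xi/T)^2$. This function satisfies Theorem~\ref{th:class}(iii) and gives \eqref{eq:opt}. $\hfill\Box$
\end{proof}

The choice $G=\xi/T$ gives $a=b=1/\xi$, which corresponds to the damping of Castro and Cox \cite{CaCo}. It is admissible, but it has $\nu=\infty$.

The optimal law needs one random number per phase. At the start of a phase at the level $\xi$, the load draws $U$ uniformly in $(0,1)$. If it is ON, it cools down to $\xi\sqrt U$. If it is OFF, it warms up to $\min(\xi/U,T)$. The rule involves only the ratio $\xi/T$, and
\begin{equation}\label{eq:xi}
\xi=RC\log\frac{(x_e-\underline x)(x-x_e+RP)}{(x_e-x)(\underline x-x_e+RP)}
\end{equation}
shows that this ratio does not depend on $C$. So if the loads differ only in their capacitances, as in the simulation of \cite{ZZL}, a single rule desynchronizes each of them within its own period, without knowledge of the capacitances.

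\section{Benchmark example}\label{sec:example}
We evaluate the formulas for the nominal load of \cite{ZZL}, with $R=2\,^\circ$C/kW, $C=10$\,kWh/$^\circ$C, $P=14$\,kW and the deadband $[19.75,20.25]\,^\circ$C. We take $x_e=30\,^\circ$C. By \eqref{eq:xi}, $T\approx93$ minutes. Under \eqref{eq:opt}, a fully synchronized population of such loads has exactly its steady distribution after this time, and a cycle lasts about $23$ minutes on average.

For tracking, $c=2.8$\,h$^{-1}$ and $\varepsilon=1/56$. At the duty ratio $p=0.35$, condition (A2) lets $p$ fall at a rate of up to $0.54$ per hour and does not limit its rate of increase. For $10{,}000$ loads of equal power that satisfy (A2), the tracking error at any given time $t\ge t_0$ exceeds $1.5\%$ of the installed power with probability at most $2e^{-4.5}<0.023$.

\section{Concluding remarks}\label{sec:conclusion}
For noise-free first-order loads, forced switching can remove the internal dynamics of a population within one cycle and leave a first-order linear system for the expected power. Among stationary laws, exact desynchronization costs at least a factor of four in switching.

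The results do not cover thermal noise or minimum ON and OFF times. The lower bound concerns the full state distribution and laws without memory or clock. We do not know whether a smaller cost suffices when only the power is required to settle. We also do not know whether $\gamma$, which is finite for each law with $\nu<4$, is bounded uniformly over all laws with $\nu\le\nu_0<4$.

\appendix
\section{Proof that (i) implies (iii) in Theorem~\ref{th:class}}
Fix an admissible stationary law with $\gamma=\infty$. Primes denote derivatives in $\xi$. The generator acts on $f=(f_0,f_1)$ by
\[
(\mathcal Lf)_0=\theta_0^{-1}\big(f_0'+a(f_1-f_0)\big),\qquad (\mathcal Lf)_1=\theta_1^{-1}\big(-f_1'+b(f_0-f_1)\big).
\]
Dynkin's formula holds if $f$ is continuous on $[0,T]$ and locally Lipschitz inside, $f_0=f_1$ at both ends, and $\mathcal Lf$ is bounded. Indeed, it holds over one phase by integration against the distribution of the phase length. Admissibility and bounded convergence allow us to sum over the phases. For a load stopped on reaching a level from below, the conditions are needed only up to that level.

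\textbf{Step 1: Integrability at the bounds.} Let $\pi=\exp\int_{T/2}^\xi(b-a)$, and fix $\ell\in(0,T)$. Since $d(t)\to0$, the distributions $Q_t(e,\cdot)$ converge in total variation, uniformly in $e$, to an invariant distribution. An OFF phase starting below $\ell$ passes $\ell$ with positive probability. So from every state the load spends a positive expected time above $\ell$, and the invariant distribution charges $\{\xi>\ell\}$. Hence $\inf_eQ_{t_1}(e,\{\xi>\ell\})>0$ for some $t_1$. By the Markov property, the expected time to reach $(\ell,\text{OFF})$ is bounded over all states with $\xi\le\ell$.

For $0<\epsilon<\ell$, let $h_\epsilon=\pi^{-1}\int_\epsilon^\xi\pi$ for $\xi\ge\epsilon$, and $h_\epsilon=0$ otherwise. Then $h_\epsilon'=\mathbf 1_{\xi>\epsilon}+(a-b)h_\epsilon$. The functions
\[
f_0=\int_0^\xi ah_\epsilon,\qquad f_1=f_0-h_\epsilon
\]
satisfy $(\mathcal Lf)_0=0$ and $(\mathcal Lf)_1=\theta_1^{-1}\mathbf 1_{\xi>\epsilon}$. Apply Dynkin's formula from $(\ell,\text{ON})$ and from $(\epsilon,\text{OFF})$, up to the hitting time of $(\ell,\text{OFF})$. This bounds $h_\epsilon(\ell)$ and $\int_0^\ell ah_\epsilon$ uniformly in $\epsilon$.

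Let $\epsilon\to0$, and repeat the argument for the mirror image. We find that $\pi$ is integrable, and we rescale it so that $\int_0^T\pi=1$. With $G=\int_0^\xi\pi$ and $h=G/\pi$, we also obtain
\[
K(\xi):=\xi+\int_0^\xi ah<\infty\quad(\xi<T),\qquad K(0+)=0 .
\]
Finally, $h\le K$, because $h_\epsilon'\le1+ah$.

\textbf{Step 2: Entire solutions.} For $\zeta\in\mathbb C$, consider
\begin{equation}\label{eq:ode}
B'=a(B-A),\qquad A'=-\zeta A+b(B-A).
\end{equation}
With $q=B-A$, a solution is obtained from the Volterra system
\[
q(\xi)=\frac{\zeta}{\pi(\xi)}\int_0^\xi e^{-\zeta(\xi-\xi')}\pi(\xi')B(\xi')\dd\xi',\qquad B(\xi)=1+\int_0^\xi aq .
\]
The $n$th term of the Picard series for $B$ is bounded by $e^{|\zeta|\xi}\big(|\zeta|\int_0^\xi ah\big)^n/n!$. Hence $|B|\le e^{|\zeta|K}$ and $|q|\le|\zeta|h\,e^{|\zeta|K}$. So $A$ and $B$ are entire in $\zeta$, real for real $\zeta$, and
\begin{equation}\label{eq:type}
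|A|,\,|B|\le e^{2K(\xi)|\zeta|}.
\end{equation}
Both equal $1$ at $\xi=0$ and at $\zeta=0$, and $B-A=\zeta h+O(\zeta^2)$.

The same construction at the upper bound gives $\tilde A,\tilde B$, equal to $1$ at $\xi=T$ and at $\zeta=0$, with
\[
-\tilde B'=b(\tilde B-\tilde A),\qquad -\tilde A'=-\zeta\tilde A+a(\tilde B-\tilde A),\qquad \tilde B-\tilde A=\zeta\,\frac{1-G}\pi+O(\zeta^2).
\]
The pair $e^{-\zeta\xi}(\tilde A,\tilde B)$ solves \eqref{eq:ode} in the role of $(B,A)$. By Liouville's formula,
\[
W(\zeta):=\pi\,(B\tilde B-A\tilde A)
\]
does not depend on $\xi$. It is entire of exponential type, and $W(\zeta)=\zeta+O(\zeta^2)$.

\textbf{Step 3: The right half-plane.} Let $\operatorname{Re}\zeta\ge0$. From \eqref{eq:ode},
\[
\big(\pi(|B|^2-|A|^2)\big)'=\pi\big((a+b)|B-A|^2+2\operatorname{Re}\zeta\,|A|^2\big)\ge0 .
\]
The differentiated quantity tends to $0$ as $\xi\to0$, since $\pi q\to0$. Hence $|A|\le|B|$. It follows that $|B|$ is nondecreasing, so $|B|\ge1$.

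The ratio $\varrho=A/B$ satisfies $|\varrho|\le1$ and $\varrho'=-\zeta\varrho+(1-\varrho)(b-a\varrho)$. Variation of constants on $[\xi/2,\xi]$ shows that, for fixed $\xi$,
\begin{equation}\label{eq:rho}
\varrho\to0\quad\text{as }\operatorname{Re}\zeta\to\infty,\text{ uniformly in }\operatorname{Im}\zeta .
\end{equation}
Also $|B'|\le2a|B|$. Together with \eqref{eq:type} at an arbitrarily small level, this gives $\log|B|=o(|\zeta|)$. The same statements hold for $\tilde A$, $\tilde B$ and $\tilde\varrho=\tilde A/\tilde B$.

\textbf{Step 4: $W(\zeta)=\zeta$.} Suppose that $W(\zeta)=0$ with $\zeta\ne0$. The two solutions of \eqref{eq:ode} are then proportional. So $(B,A)$ is continuous on $[0,T]$, with $A=B$ at both ends. The function
\[
f=\exp\Big(\zeta\int_0^\xi\theta_0\Big)\,(B,A)
\]
satisfies $\mathcal Lf=\zeta f$, and in particular it is not constant. Dynkin's formula gives $Q_tf=e^{\zeta t}f$. Thus $e^{t\operatorname{Re}\zeta}\le\mathrm{const}\cdot d(t)$ for all $t$, contrary to $\gamma=\infty$.

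By Hadamard's factorization theorem, $W=\zeta e^{\beta\zeta}$ with $\beta$ real. By Step 3, $\log|W|=\log|\pi B\tilde B(1-\varrho\tilde\varrho)|=o(\zeta)$ on the positive axis. So $\beta=0$.

Fix $\xi\in(0,T)$. By \eqref{eq:rho}, there is $\omega>0$ such that $|B\tilde B|\le2|\zeta|/\pi(\xi)$ for $\operatorname{Re}\zeta\ge\omega$. Since both factors have modulus at least $1$,
\begin{equation}\label{eq:lin}
|A|,\ |B|,\ |\tilde A|,\ |\tilde B|\le2|\zeta|/\pi(\xi)\qquad(\operatorname{Re}\zeta\ge\omega).
\end{equation}

\textbf{Step 5: One of the two solutions is affine in $\zeta$.} We use the Ahlfors--Heins and Phragm\'en--Lindel\"of theorems \cite[Chs.~6--7]{Boas} in the following form. Let $g\not\equiv0$ be holomorphic and of exponential type in $\operatorname{Re}\zeta\le\omega$, and bounded on the boundary line. Then $r^{-1}\log|g(-r)|$ has a finite limit as $r\to\infty$ outside a set of finite logarithmic length. If this limit is at most $0$, then $g$ is bounded in the half-plane.

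Apply this to each function in \eqref{eq:lin}, divided by $\zeta-\omega-1$. Call the limit its \emph{growth exponent}. By \eqref{eq:lin} and Liouville's theorem, a function with a nonpositive growth exponent is affine in $\zeta$. Below, $\zeta=-r$, and $r\to\infty$ outside the four exceptional sets.

Suppose that $A$ and $B$ are not both affine at $\xi$. Then the larger of their growth exponents, $k$, is positive. We claim that
\begin{equation}\label{eq:cone}
|A(\xi,-r)|>2|B(\xi,-r)|\quad\text{for large }r .
\end{equation}
Choose $\epsilon<\xi$ with $2K(\epsilon)<k$, and let $a,b\le\Lambda$ on $[\epsilon,\xi]$. The real pair $(B,A)$ never vanishes. Wherever $|B|\le|A|\le3|B|$ on this interval, \eqref{eq:ode} gives
\[
(\log|A/B|)'\ge r-6\Lambda>0\quad\text{almost everywhere}.
\]
So the inequality $|A|>2|B|$, once true, remains true as the level increases. If \eqref{eq:cone} failed, we would have $|A|\le2|B|$, and hence $|B'|\le3\Lambda|B|$, on all of $[\epsilon,\xi]$. By \eqref{eq:type}, $\max(|A|,|B|)$ at $\xi$ would be at most $2e^{3\Lambda T}e^{2K(\epsilon)r}$. For large $r$ this contradicts the definition of $k$. Thus \eqref{eq:cone} holds, and $|A(\xi,-r)|$ grows exponentially.

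If $\tilde A$ and $\tilde B$ were not both affine at $\xi$ either, the same conclusion would hold for them. Then $r=|W(-r)|\ge\frac34\pi(\xi)|A\tilde A|$ would grow exponentially, which is absurd. Hence at every level at least one of the two pairs is affine.

\textbf{Step 6: Conclusion.} If $A$ and $B$ are affine, then \eqref{eq:rho} and Step 2 force
\begin{equation}\label{eq:affine}
A\equiv1,\qquad B\equiv1+\zeta h .
\end{equation}
If $\tilde A$ and $\tilde B$ are affine, then likewise $\tilde A\equiv1$ and $\tilde B\equiv1+\zeta(1-G)/\pi$. The two sets of levels at which these identities hold are closed in $(0,T)$ and cover it. They are disjoint, since at a common point $W$ would have degree two. By connectedness, one of them is all of $(0,T)$.

Passing to the mirror image if necessary, we may assume that \eqref{eq:affine} holds everywhere. Substitution in \eqref{eq:ode} gives $bh=1$ and $h'=ah$ almost everywhere. Thus $b=G'/G$ is positive, nonincreasing and locally Lipschitz, and $a=-b'/b$. So $G\in\mathcal G$ and \eqref{eq:G} holds. Since the law is admissible, Proposition~\ref{pr:shepp} gives $\int_0^T\dd\xi/G=\infty$. $\hfill\Box$

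\begin{thebibliography}{99}
\bibitem{AK} D.~Angeli and P.-A.~Kountouriotis. A stochastic approach to ``dynamic-demand'' refrigerator control. \emph{IEEE Trans. Control Syst. Technol.}, 20:581--592, 2012.
\bibitem{Boas} R.~P.~Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{Callaway} D.~S.~Callaway. Tapping the energy storage potential in electric loads to deliver load following and regulation, with application to wind energy. \emph{Energy Convers. Manag.}, 50:1389--1400, 2009.
\bibitem{CaCo} C.~Castro and S.~J.~Cox. Achieving arbitrarily large decay in the damped wave equation. \emph{SIAM J. Control Optim.}, 39:1748--1755, 2001.
\bibitem{CC} M.~Chertkov and V.~Chernyak. Ensemble of thermostatically controlled loads: statistical physics approach. arXiv:1701.04939, 2017.
\bibitem{Darboux} G.~Darboux. \emph{Le\c cons sur la th\'eorie g\'en\'erale des surfaces}, vol.~II. Gauthier-Villars, 1889.
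\bibitem{DE} H.~Dietert and J.~Evans. Finding the jump rate for fastest decay in the Goldstein--Taylor model. arXiv:2103.10064, 2021.
\bibitem{FHS} P.~Freitas, N.~Hefti and P.~Siegl. The damped wave equation with singular damping. arXiv:2002.03440, 2020.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{MC} R.~Malham\'e and C.-Y.~Chong. Electric load model synthesis by diffusion approximation of a high-order hybrid-state stochastic system. \emph{IEEE Trans. Automat. Control}, 30:854--860, 1985.
\bibitem{Resnick} S.~I.~Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.
\bibitem{Shepp} L.~A.~Shepp. Covering the line with random intervals. \emph{Z. Wahrsch. Verw. Gebiete}, 23:163--170, 1972.
\bibitem{TS} S.~Tindemans and G.~Strbac. Low-complexity control algorithm for decentralised demand response using thermostatic loads. arXiv:1904.12401, 2019.
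\bibitem{TTS} S.~H.~Tindemans, V.~Trovato and G.~Strbac. Decentralized control of thermostatic loads for flexible demand response. \emph{IEEE Trans. Control Syst. Technol.}, 23:1685--1700, 2015.
\bibitem{TWL} L.~C.~Totu, R.~Wisniewski and J.~Leth. Demand response of a TCL population using switching-rate actuation. \emph{IEEE Trans. Control Syst. Technol.}, 25:1537--1551, 2017.
\bibitem{ZZL} J.~Zheng, G.~Zhu and M.~Li. A PDE-based power tracking control of heterogeneous TCL populations. arXiv:2010.10819, 2020.
\end{thebibliography}

\end{document}
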